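# WHITE NOISE EQUIVALENCE FOR TRUNCATED AND CENSORED DATA WITH A SMOOTH HAZARD RATE AND AN ARBITRARY UNKNOWN MECHANISM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Left truncated and right censored lifetimes are considered on a bounded time window, with a hazard rate that is bounded away from zero and Hölder continuous of order $\beta$. The joint law of the truncation and censoring times of the sampled subjects is arbitrary. For every such law that allows some follow-up, the sample is shown to be asymptotically equivalent, in Le Cam's sense, to the Gaussian shift of its root likelihood if and only if $\beta>1/2$. The order of the Le Cam distance is found for $1/2<\beta\le1$, under an integrability condition on the probability of being at risk. For $\beta>1/2$, a single randomization that does not use the truncation and censoring law turns the sample into a one-dimensional signal in white noise with an observed noise level. Whatever that law is, no information on the hazard rate is lost asymptotically. The main new tool is a small data-dependent subsample that measures the risk set while leaving the other data almost undistorted.

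*Key words and phrases*: LTRC model, Le Cam distance, hazard rate, thinning, bandwidth selection.

## 1. Introduction

A subject in a follow-up study is usually watched during only part of its life. It enters at a time $T$, provided that it is still alive, and it leaves at a censoring time $V$, unless its lifetime $X$ ends first. Nonparametric methods have been adapted to this left truncation and right censoring (LTRC) model one at a time. Marron and Padgett (1987) and Patil (1993) treated cross-validation with censored data. Sánchez-Sellero *et al.* (1999) treated a plug-in bandwidth in the LTRC model, by means of the almost sure representation of Gijbels and Wang (1993). Efromovich and Chu (2018) studied minimax estimation of the hazard rate.

Sánchez-Sellero *et al.* (1999) obtained the complete-data rate with a different constant, and in their Remark 1 they predicted the same behavior for other selectors. This paper looks for the principle behind that prediction, in a form that does not refer to any particular procedure.

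We take the time window to be $[0,1]$, so that $0\le T\le1$ and $0\le V\le 1$. The lifetime $X\ge0$ is independent of $(T,V)$, and it has density $f$, survival function $\bar F$ and hazard rate $\lambda=f/\bar F$. Put $Y=X\wedge V$ and $\delta=I(X\le V)$. The record $(T,Y,\delta)$ is available only if $T\le Y$.

Let $Q$ be the law of $(T,V)$ given $T\le Y$. We call $Q$ the *mechanism*. It is the population law of $(T,V)$ reweighted by $\bar F(t)I(t\le v)$. Hence, for any bounded $\lambda$, every probability law on $\{0\le t\le v\le1\}$ is a possible mechanism, and $(\lambda,Q)$ is a reparametrization of the model. A record is generated by drawing $(T,V)$ from $Q$ and letting the subject fail at rate $\lambda$ on $(T,V]$. We write $P_\lambda$ for the law of the record, and
$$C_\lambda(s)=P_\lambda(T<s\le Y)=\int I(t<s\le v)\exp\Big(-\int_t^s\lambda\Big)dQ(t,v)$$
for the probability of being at risk. We also put $C(s)=Q(T<s\le V)$.

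For experiments $\mathcal A=(A_\lambda)$ and $\mathcal B=(B_\lambda)$, the deficiency is
$$\operatorname{def}(\mathcal A,\mathcal B)=\inf_M\sup_\lambda\|MA_\lambda-B_\lambda\|_{TV},$$
where $M$ runs over Markov kernels (randomizations). The Le Cam distance $\Delta(\mathcal A,\mathcal B)$ is the larger of the two deficiencies. When it tends to zero, the experiments are called asymptotically equivalent. Every statistic in one of them then has a counterpart in the other with asymptotically the same law (Le Cam (1986)).

For complete data, Nussbaum (1996) proved that density estimation is equivalent to observing $2\sqrt{nf}$ in white noise, for densities bounded away from zero with Hölder exponent above $1/2$. Brown and Zhang (1998) showed that this exponent is sharp. Brown *et al.* (2004) gave explicit randomizations, Low and Zhou (2007) studied Poissonization, and Mariucci (2015) allowed a known, possibly small, factor in the density. Ray and Schmidt-Hieber (2018) found the order of the distance for exponents up to one, and showed that small densities can destroy the equivalence. For incomplete lifetimes there are strong Gaussian approximations of the product-limit process, starting with Burke *et al.* (1981). Those couplings depend on the true distributions, so they do not compare experiments. We know of no earlier equivalence theorem for the LTRC model.

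Without truncation, and with a known smooth censoring law, the problem is close to Nussbaum's. The general model has three further difficulties. The records are bivariate, their law may be singular, and $C$ may vanish on a complicated set. The number of subjects at risk is random and depends on the failures themselves. Finally, $Q$ is unknown and has no smoothness, so the noise level has to be learned from the same data that are being converted into noise. All three are overcome below, with no regularity or positivity condition on $Q$.

Section 2 states the results and Section 3 gives examples. All proofs are in the Appendix.

## 2. Main results

Two assumptions are used.

(H) For given $0<\beta\le1$ and $B>1$, the hazard rate belongs to
$$\Theta=\{\lambda:\ B^{-1}\le\lambda\le B,\ \ |\lambda(s)-\lambda(t)|\le B|s-t|^\beta\ \text{ on }[0,1]\}.$$

(M) The mechanism satisfies $Q(T<V)>0$.

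Assumption (H) holds for a suitable $B$ if $f$ is positive and $\beta$-Hölder on $[0,1]$ and $\bar F(1)>0$. It implies $e^{-B}C\le C_\lambda\le C$. Upper bounds on $\Delta$ remain true on subsets of $\Theta$, so the equivalences cover smoother classes as well. Assumption (M) only says that somebody is followed for a positive time.

Let $\mathcal E_n=(P_\lambda^n)_{\lambda\in\Theta}$ be the experiment of $n$ independent records. The density of $P_\lambda$ with respect to $P_1$, the law for the unit hazard rate, is
$$L_\lambda(t,y,\delta)=\lambda(y)^\delta\exp\Big(-\int_t^y(\lambda-1)\Big).$$
Let $\mathcal G_n$ be the experiment in which $2\sqrt{nL_\lambda}$ is observed in standard Gaussian white noise on $L^2(P_1)$. This is the direct analogue of Nussbaum's Gaussian experiment.

THEOREM 2.1. *Assume* (H). *For every mechanism satisfying* (M),
$$\Delta(\mathcal E_n,\mathcal G_n)\to0\quad\text{if and only if}\quad\beta>1/2.$$

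The threshold is thus the one-dimensional one, and no mechanism moves it. Even identifiability of $\lambda$ is not needed. The next theorem quantifies the approximation.

THEOREM 2.2. *Assume* (H) *with $1/2<\beta\le1$, and* (M). *Put $\kappa=(2\beta-1)/(2\beta+1)$. There is a constant $K$, depending only on $\beta$ and $B$, such that for all $n\ge2$*
$$\Delta(\mathcal E_n,\mathcal G_n)^2\le K\int_0^1\min\{1,(nC(t))^{-\kappa}\}\,dt.$$
*Also $\liminf n^\kappa\Delta(\mathcal E_n,\mathcal G_n)^2>0$. In particular, if $\int_0^1C^{-\kappa}<\infty$, then $\Delta(\mathcal E_n,\mathcal G_n)$ has the exact order $n^{-\kappa/2}$.*

The randomizations behind these two theorems use $Q$. Our main result removes $Q$ from the transformation of the data, and leads to a one-dimensional model.

A bounded measurable function $\ell\ge0$ on $[0,1]$ will be called an *exposure*. Let $\mathcal W(\ell)$ be the experiment
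$$dZ(t)=2\sqrt{\ell(t)\lambda(t)}\,dt+dW(t),\qquad0\le t\le1,\tag{2.1}$$
where $W$ is a standard Brownian motion. The natural exposure is $nC_\lambda$, and it must be estimated. The observed number at risk cannot serve, because it reveals the failure times and leaves no randomness from which to make $W$. We use instead a subsample whose size adapts to the risk set at each time.

For $\beta>1/2$, choose $r$ and $\rho$ with
$$\frac1{2\beta+1}<2\rho<r<\frac12,\tag{2.2}$$
and put $\gamma=r/(1-r)$. Attach to the records independent marks $U_i$, uniform on $[0,2]$, and define
$$R(t,u)=\#\{i:T_i<t\le Y_i,\ U_i\le u\},\qquad\tau(t)=\min\{u\in(0,1]:R(t,u)\ge u^{-\gamma}\},$$
with $\tau(t)=1$ if there is no such $u$. The estimated exposure is
$$\hat\ell=(\tilde\ell-2\tilde\ell^{\,1-\rho})_+,\qquad\text{where }\tilde\ell=2\tau^{-(1+\gamma)}.\tag{2.3}$$
Let $\mathcal M_n$ be the experiment in which one observes $\hat\ell$, and then $Z$ from (2.1) with $\ell=\hat\ell$ and with $W$ independent of $\hat\ell$. Denote the law of $(\hat\ell,Z)$ by $M_{n,\lambda}$.

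THEOREM 2.3. *Assume* (H) *with $\beta>1/2$, and* (2.2). *There are Markov kernels $\mathcal K_n$, depending only on $n,\beta,B,r$ and $\rho$, such that the following holds for every mechanism $Q$ satisfying* (M).

(a) *The kernel turns the sample into a signal in white noise:*
$$\sup_{\lambda\in\Theta}\|\mathcal K_nP_\lambda^n-M_{n,\lambda}\|_{TV}\to0.$$

(b) *No information on $\lambda$ is lost: $\operatorname{def}(\mathcal M_n,\mathcal E_n)\to0$, by means of kernels that use $Q$. Hence $\mathcal E_n$, $\mathcal M_n$ and $\mathcal G_n$ are asymptotically equivalent.*

(c) *If $C(t)>0$, then $\hat\ell(t)/(nC_\lambda(t))\to1$ in probability, uniformly in $\lambda$. If $C(t)=0$, then $\hat\ell(t)=0$ almost surely.*

*The convergence in* (a) *and* (b) *is also uniform over any family of mechanisms for which the Lebesgue measure of $\{t\in[0,1]:C(t)\le x\}$ tends to zero uniformly as $x\to0$.*

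The kernel $\mathcal K_n$ has three steps.

1. Set aside every subject whose mark is at most $\tau(t)$ at some time $t$ when it is at risk. We call these subjects *scouts*. They determine $\hat\ell$.
2. Thin the failures of the other subjects so that they have exposure $\hat\ell$. The result is nearly a Poisson process.
3. Convert this process into $Z$ by quantile transformations.

Condition (2.2) expresses a balance. Where $\ell$ subjects are at risk, about $\ell^r$ of them are scouts. The scouts are chosen by looking at the outcomes, so their removal distorts the failure rate of the others. The distortion is undetectable because $r<1/2$. On the other hand, about $\ell^{1-\rho}$ units of exposure are discarded. They can be replaced by simulation because $2\rho>1/(2\beta+1)$. Such $r$ and $\rho$ exist precisely when $\beta>1/2$.

For transferring lower bounds, a local version with a nonrandom noise level is convenient.

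COROLLARY 2.1. *Assume* (H) *with $\beta>1/2$, and* (M). *Fix $\lambda_0\in\Theta$, and restrict the parameter to those $\lambda\in\Theta$ with $\|\lambda-\lambda_0\|_\infty\le n^{-\beta/(2\beta+1)}\log n$. Then $\Delta(\mathcal E_n,\mathcal W(nC_{\lambda_0}))\to0$.*

*Remark* 1. Consider any estimator, test, confidence set or bandwidth selector designed for model (2.1) with a known exposure. Under the assumptions of Theorem 2.3, it can be applied to the transformed sample without knowing $Q$, and its law differs from its law in $\mathcal M_n$ by $o(1)$ in total variation. Rates in probability, limit laws, coverage probabilities and risks for bounded losses are therefore preserved. Conversely, anything that can be done with the sample and $Q$ can be done with $(\hat\ell,Z)$ and $Q$. As usual, unbounded losses need a separate argument. So do targets that depend on the sample, such as the minimizer of the integrated squared error.

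*Remark* 2. In (2.1) with $\ell=nC_\lambda$, the local noise variance for $\lambda$ is $\lambda/(nC_\lambda)$. For $f=\lambda\bar F$ this becomes $\bar F^2\lambda/(nC_\lambda)$. Its weighted integral is the variance coefficient in Theorem 2.1 of Sánchez-Sellero *et al.* (1999). That coefficient is therefore a property of the experiment, and not only of the kernel estimator.

*Remark* 3. The experiments above hold fixed the law of $(T,V)$ among the sampled subjects. This is the natural choice when the truncation law is unknown. If the population truncation law is known, as in length-biased sampling, the entry times carry information on $\lambda$. That is a different experiment and is not treated here. Unbounded windows and unbounded or vanishing hazard rates are not treated either.

## 3. Examples

Sánchez-Sellero *et al.* (1999) simulate from the hazard rate $(x-1)^2+1$, with independent exponential truncation and censoring. On $[0,1]$ this hazard rate satisfies (H) with $\beta=1$ and $B=2$, and $C(t)$ is of order $t$. Thus $\int_0^t\lambda/C_\lambda$, the usual variance function of the product-limit estimator, is infinite (compare Woodroofe (1985)). Our theorems nevertheless apply on the whole window, with no weight function. Since $\int C^{-1/3}<\infty$, the Le Cam distance has the exact order $n^{-1/6}$.

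Their application concerns reporting delays, which are right truncated by the time elapsed since diagnosis. Consider a range of delays $[d_0,d_1]$, $d_0>0$, on which the delay density is positive and Hölder of order above $1/2$, and suppose that delays shorter than $d_0$ have positive probability. Discard the longer delays, censor the shorter ones and reverse time. This gives our model with $V=1$. The mechanism is then determined by the epidemic curve, which may have jumps, atoms and periods without cases. Theorem 2.3 needs no model for that curve.

Finally, if every subject is followed for a fixed period $d$, then $V=(T+d)\wedge1$. The mechanism is singular, and $C$ vanishes on intervals when recruitment pauses for longer than $d$. This case is also covered by Theorems 2.1 and 2.3.

## Appendix: Proofs

We write $\lesssim$ for an inequality up to a constant factor, and $\asymp$ when it holds in both directions. Unless stated otherwise, these constants and the generic constants $c,K>0$ depend only on $\beta,B,r$ and $\rho$.

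For $\lambda,\lambda_0\in\Theta$ put $e=\lambda-\lambda_0$. We say that two experiments *can be exchanged at a given cost* if there are kernels in both directions, depending on $\lambda_0$ but not on $\lambda$, whose squared total variation errors under $\lambda$ are $\lesssim$ that cost. Squared total variation is bounded by the Kullback–Leibler divergence $\mathrm{KL}$. Let $\mathcal P(\ell)$ be the experiment of observing a Poisson process with intensity $\ell\lambda$.

We use one standard fact on counting processes. Let a multivariate counting process have bounded intensities $a_i$ in some filtration. Let $P_b$ be the law under which its intensities are given bounded predictable functionals $b_i$ of its own path, and suppose that $a_i=0$ whenever $b_i=0$. Then the law $P_a$ of the process satisfies
$$\mathrm{KL}(P_a\|P_b)\le E_a\sum_i\int_0^1\frac{(a_i-b_i)^2}{b_i}\,dt.\tag{A.1}$$
In the natural filtration, this follows from Jacod's likelihood formula and $a\log(a/b)-a+b\le(a-b)^2/b$. For a larger filtration, use the innovation theorem and Jensen's inequality. See Andersen *et al.* (1993), Chapter II.

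The first lemma uses thinning (Lewis and Shedler (1979)). Filling a shortage with simulated points is familiar from Poissonization arguments such as that of Low and Zhou (2007).

LEMMA A.1. *For any exposure $\ell$, the experiments $\mathcal E_n$ and $\mathcal P(\ell)$ can be exchanged at cost*
$$\int_{\{C>0\}}e^2+\int e^2\big(\sqrt\ell-\sqrt{nC_\lambda}\big)^2.$$

PROOF. Let $R(t)$ be the number at risk. Keep a failure at time $t$ with probability $1\wedge(\ell/R)$, and add points at rate $(\ell-R)_+\lambda_0$. The resulting intensity is $\ell\lambda-(\ell-R)_+e$. By (A.1), the divergence from the Poisson law is $\lesssim\int e^2E(\ell-R)_+^2/\ell$.

Conversely, draw $n$ pairs $(T_i,V_i)$ from $Q$ and follow this artificial cohort in time, again with $R$ at risk. Accept a Poisson point with probability $1\wedge(R/\ell)$, and add points at rate $(R-\ell)_+\lambda_0$. At each accepted or added point, a subject chosen uniformly among those at risk fails.

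Given the pairs, a subject at risk fails at rate $\lambda-e(R-\ell)_+/R$. This rate lies in $[B^{-1},B]$ and is a functional of the past of the cohort. We may therefore apply (A.1) with the genuine sample as $P_a$ and the artificial one as $P_b$. The divergence is $\lesssim\int e^2E[(R-\ell)_+^2/R]$, with the expectation taken under $P_\lambda^n$.

Both bounds are $\lesssim\int e^2E(\sqrt R-\sqrt\ell)^2$. Since $R(t)$ is binomial with mean $nC_\lambda(t)$, we have $E(\sqrt R-\sqrt{nC_\lambda})^2\le I(C>0)$. □

LEMMA A.2. *Put $A=\int e^2\sqrt{nC}$. The pair $\mathcal E_n$, $\mathcal P(nC_{\lambda_0})$ and the pair $\mathcal G_n$, $\mathcal W(nC_{\lambda_0})$ can each be exchanged at cost $\int_{\{C>0\}}e^2+A^2$.*

PROOF. By the Cauchy–Schwarz inequality,
$$n\big(\sqrt{C_\lambda}-\sqrt{C_{\lambda_0}}\big)^2(s)\lesssim n\int I(t<s\le v)\Big(\int_t^se\Big)^2dQ.\tag{A.2}$$
The right side is at most $n\int e(x)^2\{C(x)\wedge C(s)\}dx\le A\sqrt{nC(s)}$. Lemma A.1 now settles the first pair.

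For the second pair, define $Hg(t,y,\delta)=\delta g(y)-\int_t^yg\lambda_0$. The martingale isometry gives $E_{\lambda_0}(Hg)^2=\int g^2\lambda_0C_{\lambda_0}$. Put $u=\sqrt{\lambda/\lambda_0}-1$ and $D=\int_t^ye$. Since $e=\lambda_0(2u+u^2)$,
$$\sqrt{L_\lambda/L_{\lambda_0}}-1-Hu=\delta u(y)\{\exp(-D/2)-1\}+\Big\{\exp(-D/2)-1+\frac D2\Big\}-\frac12\int_t^y\lambda_0u^2.\tag{A.3}$$

Adding a known vector to the means of a Gaussian shift, or applying a linear isometry to them, gives an equivalent experiment. Hence the shift with mean $2\sqrt{nL_{\lambda_0}}(1+Hu)$ is equivalent to $\mathcal W(nC_{\lambda_0})$, whose mean is $2\sqrt{nC_{\lambda_0}\lambda_0}(1+u)$.

The divergence of this shift from $\mathcal G_n$ is $2n$ times the $P_{\lambda_0}$-mean square of (A.3). As $D^2\le\int_t^ye^2$, the square of (A.3) is $\lesssim\delta e(y)^2\int_t^ye^2+(\int_t^ye^2)^2$. The divergence is therefore
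$$\lesssim n\iint e(x)^2e(s)^2\{C(x)\wedge C(s)\}\,dx\,ds\le A^2.\qquad\square$$

The passage from Poisson to Gaussian data follows the dyadic quantile construction of Komlós *et al.* (1975) and Brown *et al.* (2004). An arbitrary exposure produces arbitrarily unbalanced splits, so we need a bound that is uniform in the binomial parameters. Let $\Phi$ be the standard normal distribution function and $\varphi_b$ the $N(b,1)$ density.

LEMMA A.3. *Let $N(z)$ be the $\Phi(z)$-quantile of a binomial or Poisson law with variance $\sigma^2$. Let $q$ be the density proportional to $\varphi_0(z)\exp(\theta N(z))$, where $|\theta|\lesssim1$. Then, for every real $b$,*
$$\mathrm{KL}(q\|\varphi_b)\lesssim\theta^2(1+\theta^4\sigma^4)+(\theta\sigma-b)^2.$$

PROOF. Let $\bar N$ be the mean of the law, and put $D(z)=N(z)-\bar N-\sigma z$. We first show that
$$|D(z)|\le1+2z^2\quad\text{for almost every }z.\tag{A.4}$$
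It suffices to consider the binomial law with $m\ge1$ trials and success probability $0<p<1$, since the Poisson law is a limit of these. For $0\le x\le m$ define
$$G(x)=\operatorname{sgn}(x-mp)\Big\{2x\log\frac x{mp}+2(m-x)\log\frac{m-x}{m-mp}\Big\}^{1/2}.$$
The theorem of Zubkov and Serov (2013) gives
$$P(N\le k-1)\le\Phi(G(k))\le P(N\le k),\qquad k=1,\dots,m-1.$$
Let $z'$ be the point of $[G(0),G(m)]$ nearest to $z$, and let $x=G^{-1}(z')$. These inequalities imply $|N(z)-x|\le1$.

Put $d=x-mp$. By Taylor's formula, $d^2=z'^2x^*(1-x^*/m)$ for some $x^*$ between $mp$ and $x$. Hence $|d^2-\sigma^2z'^2|\le|d|z'^2$. As $d$ and $z'$ have the same sign, $|d-\sigma z'|\le z'^2\le z^2$. If $z\ne z'$, then $|z|\ge|G(0)|\wedge G(m)\ge\sigma$, so $\sigma|z-z'|\le z^2$. This proves (A.4).

Put $b_0=\theta\sigma$. Then $\log(q/\varphi_{b_0})=\theta D+\text{const}$. The symmetrized divergence $J$ of these two densities satisfies
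$$J=\theta\int D(q-\varphi_{b_0})\le|\theta|\,\|\sqrt q-\sqrt{\varphi_{b_0}}\|_2\Big\{2\int D^2(q+\varphi_{b_0})\Big\}^{1/2}.$$
The squared Hellinger distance is at most $J$. Therefore $J\le2\theta^2\int D^2(q+\varphi_{b_0})$.

The second derivative of the cumulant generating function of $N$ is $\lesssim\sigma^2$ on bounded sets, so $\int q^2/\varphi_0\le\exp(Kb_0^2)$. By the Cauchy–Schwarz inequality, the $q$-probability of $\{|z|>x\}$ is at most $2\exp(Kb_0^2-x^2/4)$. It follows that $\int z^4q\lesssim1+b_0^4$, and (A.4) gives $J\lesssim\theta^2(1+b_0^4)$.

Finally, the variational formula for the divergence gives $(\int zq-b_0)^2\le2\,\mathrm{KL}(q\|\varphi_{b_0})$. Thus
$$\mathrm{KL}(q\|\varphi_b)=\mathrm{KL}(q\|\varphi_{b_0})+(b_0-b)\Big(\int zq-b_0\Big)+\frac{(b_0-b)^2}2\le2J+(b_0-b)^2.\qquad\square$$

We now attach local bandwidths to an exposure $\ell$, assuming $\beta>1/2$. Write $\ell(I)=\int_I\ell$. Call a dyadic interval $I\subset(0,1]$ *light* if $|I|^{2\beta}\ell(I)\le1$. The maximal light intervals form a finite partition of $(0,1]$. Those with $\ell(I)>0$ are the *cells* $I_j$ of $\ell$. Put
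$$h_j=|I_j|,\qquad h(\ell)=\max_jh_j,\qquad S(\ell)=\sum_jh_j^{2\beta},\qquad\xi_j=1+h_j^{-\beta}\sup_{I_j}|e|.$$
If there are no cells, set $h(\ell)=S(\ell)=0$.

On at least half of $I_j$ we have $\ell\le2h_j^{-2\beta-1}$. Consequently
$$S(\ell)\le h(\ell)^{2\beta-1},\qquad S(\ell)\le4\int_0^1\min\{1,\ell^{-\kappa}\}.\tag{A.5}$$
For a fixed mechanism, a dyadic interval with $\int_IC>0$ is not light for $nC$ once $n$ is large. Only finitely many dyadic intervals exceed a given length, so
$$h(nC)\to0.\tag{A.6}$$
For the cells of $nC$ we have $\int_{I_j}\sqrt{nC}\le h_j^{1/2-\beta}$, and hence $A\le\sum\xi_j^2h_j^{\beta+1/2}$. By the Cauchy–Schwarz inequality,
$$\int_{\{C>0\}}e^2+A^2\lesssim\sum_j\xi_j^4h_j^{2\beta}.\tag{A.7}$$

LEMMA A.4. *Let $\beta>1/2$ and let $\ell'\le\ell$ be exposures. Then $\mathcal P(\ell')$ and $\mathcal W(\ell')$ can be exchanged at cost $\sum_j\xi_j^6h_j^{2\beta}$, the sum being over the cells of $\ell$.*

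PROOF. Put $d\mu=\ell'\lambda_0\,dt$ and $v=\log(\lambda/\lambda_0)$. Then $\mu(I_j)\lesssim h_j^{-2\beta}$, and $|v|\lesssim1\wedge(\xi_jh_j^\beta)$ on $I_j$. The oscillation of $v$ on any interval $I$ is $\lesssim|I|^\beta$.

The experiment $\mathcal W(\ell')$ is equivalent to the Gaussian shift on $L^2(\mu)$ with mean $2\{\exp(v/2)-1\}$. Replacing this mean by $v$ costs $\lesssim\int v^4d\mu\lesssim\sum\xi_j^4h_j^{2\beta}$.

Let $v_I$ be the $\mu$-average of $v$ on $I$. Let $v_I^*$ be the logarithm of the $\mu$-average of $\exp(v)$, so that $|v_I^*-v_I|\lesssim|I|^{2\beta}$. In the Haar basis of $L^2(\mu)$, the shift with mean $v$ has independent $N(b,1)$ coordinates of two kinds.

* Each cell of positive mass has a root coordinate, with $b=\sqrt{\mu(I_j)}\,v_{I_j}$.
* Each dyadic $I$ contained in a cell, whose halves $I',I''$ both have positive mass, has a splitting coordinate. Here $b=\sqrt{\mu(I)p(1-p)}\,(v_{I'}-v_{I''})$, with $p=\mu(I')/\mu(I)$.

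Define a map $\Psi$ from coordinates to point configurations as follows. The count $N(I_j)$ is the Poisson$(\mu(I_j))$ quantile transform of the root coordinate. Given $N(I)$, the count $N(I')$ is the binomial$(N(I),p)$ quantile transform of the splitting coordinate. A half with zero mass receives no points. For standard normal coordinates, $\Psi$ yields a Poisson process with mean measure $\mu$.

Reweight the standard normal law of the coordinates by the likelihood ratio of the Poisson processes with mean measures $\exp(v)\mu$ and $\mu$, evaluated at $\Psi$. Call the result $\tilde P$. The map $\Psi$ sends $\tilde P$ to the law of $\mathcal P(\ell')$ under $\lambda$. The conditional law of standard normal coordinates given $\Psi$ sends that law back to $\tilde P$. Neither kernel involves $\lambda$. It remains to bound the divergence of $\tilde P$ from the Gaussian shift.

List the coordinates with parents before children, and use the chain rule. Under $\tilde P$, each conditional density has the form in Lemma A.3.

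For a root, $\theta=v^*_{I_j}$ and $\sigma^2=\mu(I_j)$. Its contribution is $\lesssim\xi_j^6h_j^{2\beta}$.

For a split of $I\subset I_j$, we have $\theta=v^*_{I'}-v^*_{I''}$ and $\sigma^2=N(I)p(1-p)$. Here $|\theta|\lesssim|I|^\beta$, and $N(I)$ is Poisson with mean $\int_I\exp(v)d\mu$. Therefore $E\theta^4\sigma^4\lesssim1$ and $E(\sqrt{N(I)}-\sqrt{\mu(I)})^2\lesssim\xi_j^2$. It follows that
$$E(\theta\sigma-b)^2\lesssim\xi_j^2|I|^{2\beta}+\mu(I)|I|^{4\beta}\lesssim\xi_j^2|I|^{2\beta}.$$
The split thus contributes $\lesssim\xi_j^2|I|^{2\beta}$. Since $\beta>1/2$, we have $\sum_{I\subset I_j}|I|^{2\beta}\lesssim h_j^{2\beta}$. □

The next lemma supplies a preliminary estimate to be used as $\lambda_0$.

LEMMA A.5. *Let $\beta>1/2$. There is a constant $h_0\in(0,1)$ with the following property. Suppose that $0<h(\ell)\le h_0$ and $1/3\le\alpha\le1$. Consider $\mathcal P(\alpha\ell)$ or $\mathcal W(\alpha\ell)$ or, when $\ell=nC$ and $\alpha n$ is an integer, $\mathcal E_{\alpha n}$ or $\mathcal G_{\alpha n}$. In each of these experiments there is an estimator with finitely many values in $\Theta$ which, taken as $\lambda_0$, satisfies*
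$$\sup_\lambda E_\lambda\sum_jh_j\xi_j^6\lesssim1,\qquad\sup_\lambda E_\lambda\sum_jh_j^{2\beta}\xi_j^6\lesssim S(\ell).$$

PROOF. Let $I_j^+$ be the dyadic parent of $I_j$, and put $n_j=\ell(I_j^+)$. The parent is not light, so $n_j>(2h_j)^{-2\beta}\ge1$. Each experiment provides a statistic $\hat m_j$ with mean
$$m_j(\lambda)=n_j^{-1}\int_{I_j^+}\lambda^a\ell_\lambda$$
and with sixth central moment $\lesssim n_j^{-3}\lesssim h_j^{6\beta}$. It is a known multiple of the statistic in the table.

| Experiment | Statistic | $a$ | $\ell_\lambda$ |
|---|---|---|---|
| $\mathcal P$ | number of points in $I_j^+$ | $1$ | $\ell$ |
| $\mathcal W$ | $\int_{I_j^+}\sqrt\ell\,dZ$ | $1/2$ | $\ell$ |
| $\mathcal E$ | number of failures in $I_j^+$ | $1$ | $nC_\lambda$ |
| $\mathcal G$ | the observation applied to $\delta I(y\in I_j^+)$ | $1/2$ | $nC_{(\lambda+1)/2}$ |

In all four cases $\ell_\lambda\asymp\ell$, and
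$$|\ell_\lambda-\ell_{\lambda_0}|(t)\lesssim\int_0^t|e(s)|\{\ell(s)\wedge\ell(t)\}\,ds.\tag{A.8}$$

Put $w_j=h_j+h_j^{2\beta}/S(\ell)$, so that $\sum w_j\le2$. Take a finite net of $\Theta$ with mesh $\min_jh_j^\beta$ in the supremum norm. Let $\lambda_0$ minimize $\sum w_jh_j^{-6\beta}|\hat m_j-m_j(\lambda')|^6$ over $\lambda'$ in this net. Comparison with the point of the net nearest to $\lambda$ gives
$$E\sum_jw_jd_j^6\lesssim1,\qquad\text{where }d_j=h_j^{-\beta}|m_j(\lambda)-m_j(\lambda_0)|.\tag{A.9}$$

The function $\lambda^a-\lambda_0^a$ has modulus $\asymp|e|$, and its oscillation on $I_j^+$ is $\lesssim h_j^\beta$. Hence
$$\sup_{I_j}|e|\lesssim h_j^\beta(1+d_j)+n_j^{-1}\int_{I_j^+}|\ell_\lambda-\ell_{\lambda_0}|.$$
Insert (A.8) in the last term. The points $s\in I_i$ contribute at most a constant times
$$\xi_ih_i^\beta\min\{h_i,\,2h_j\ell(I_i)/n_j\}\lesssim\xi_ih_i^{\beta+1}\min\{1,(h_j/h_i)^{2\beta+1}\}\le\xi_ih_ih_j^\beta.$$
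If $x_j$ denotes the left endpoint of $I_j$, we conclude that
$$\xi_j\le K_1\Big(1+d_j+\sum_{i:\,x_i\le x_j+2h_0}h_i\xi_i\Big),\tag{A.10}$$
where $K_1\ge1$ does not depend on $h_0$.

Take $K_2=6K_1$ and $h_0=1/(3K_2)$. Then
$$\sum_{j:\,x_j\ge x_i-2h_0}h_j\exp(-K_2x_j)\le\frac{\exp(3K_2h_0)}{K_2}\exp(-K_2x_i)\le\frac{\exp(-K_2x_i)}{2K_1}.$$
Multiply (A.10) by $h_j\exp(-K_2x_j)$ and sum over $j$. The last term can be absorbed in the left side, which gives $\sum h_j\xi_j\lesssim1+\sum h_jd_j$. Thus $\xi_j\lesssim1+d_j+\sum h_id_i$. Jensen's inequality and (A.9) yield $E\sum w_j\xi_j^6\lesssim1$. □

We combine these lemmas by the two-step localization of Nussbaum (1996). Suppose that $\mathcal A_i$ and $\mathcal B_i$, $i=1,2$, can be exchanged at cost $\epsilon(\lambda,\lambda_0)$. First transform $\mathcal A_1$ into $\mathcal B_1$, taking for $\lambda_0$ an estimate $\hat\lambda$ computed from $\mathcal A_2$. Then transform $\mathcal A_2$ into $\mathcal B_2$, using an estimate $\check\lambda$ computed from $\mathcal B_1$. Conditioning on the unchanged factor at each step shows that the total variation error under $\lambda$ is
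$$\lesssim\{E_{\mathcal A_2}\epsilon(\lambda,\hat\lambda)\}^{1/2}+\{E_{\mathcal B_1}\epsilon(\lambda,\check\lambda)\}^{1/2}.\tag{A.11}$$

LEMMA A.6. *Let $\beta>1/2$. For every exposure $\ell$, every mechanism and every $n\ge2$,*
$$\Delta(\mathcal P(\ell),\mathcal W(\ell))^2\lesssim S(\ell),\qquad\Delta(\mathcal E_n,\mathcal G_n)^2\lesssim S(nC).$$

PROOF. The bounds are trivial if there are no cells, or if some cell is longer than $h_0$. By sufficiency, $\mathcal P(\ell)$ and $\mathcal W(\ell)$ are equivalent to two independent copies of $\mathcal P(\ell/2)$ and $\mathcal W(\ell/2)$, respectively. The first bound follows from (A.11) and Lemmas A.4 and A.5.

Similarly, split $\mathcal E_n$ and $\mathcal G_n$ into factors of sizes $k=\lfloor n/2\rfloor$ and $k=\lceil n/2\rceil$. For each factor, use the chain $\mathcal E_k$, $\mathcal P(kC_{\lambda_0})$, $\mathcal W(kC_{\lambda_0})$, $\mathcal G_k$. By Lemma A.2, (A.7) and Lemma A.4, its total cost is $\lesssim\sum\xi_j^6h_j^{2\beta}$, summed over the cells of $nC$. Apply (A.11) and Lemma A.5 in both directions. □

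For the lower bound we compare Bayes risks over many independent blocks, as Brown and Zhang (1998) and Ray and Schmidt-Hieber (2018) do. We place a bump in one of three positions in each block. This keeps the cumulative hazard almost fixed, while still exposing the skewness of the counts.

LEMMA A.7. *Let $1/2\le\beta\le1$ and assume* (M). *Then $\liminf n^{\kappa/2}\Delta(\mathcal E_n,\mathcal G_n)>0$.*

PROOF. Constants may now depend on $Q$. By (M), there is an interval on which $C$ is bounded away from zero. Put $h=n^{-1/(2\beta+1)}$ and $\varepsilon=h^\beta$, so that $nh\varepsilon^2=1$. Place $J\asymp1/h$ disjoint blocks of length $h$ in this interval, and divide each block into thirds.

Let $\phi\ge0$ be a nonzero smooth function supported in $(0,1)$. Let $\phi_{jk}$ be its copy, of the same height, on the $k$-th third of block $j$. For a small constant $a>0$, the functions
$$\lambda_\vartheta=1+a\varepsilon\sum_j\phi_{j\vartheta_j},\qquad\vartheta\in\{1,2,3\}^J,$$
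belong to $\Theta$. We restrict all experiments to this family and give $\vartheta$ the uniform prior.

*Reduction.* Let $\lambda_0$ be the average of the $\lambda_\vartheta$, and put $\ell=nC_{\lambda_0}$. We have $|e|\lesssim\varepsilon$, and $e$ integrates to zero over each block. Hence $|\int_t^ye|\lesssim\varepsilon h$. Lemma A.1 and (A.2) give $\Delta(\mathcal E_n,\mathcal P(\ell))\lesssim\varepsilon$.

In (A.3), the integral of $\lambda_0u^2$ over a whole block does not depend on $\vartheta$. So (A.3) equals a function free of $\vartheta$, plus $O(\varepsilon^2h)$. A known shift of the mean is immaterial, and therefore $\Delta(\mathcal G_n,\mathcal W(\ell))\lesssim\sqrt n\,\varepsilon^2h\le\varepsilon$. Since $\varepsilon\sqrt J\asymp n^{-\kappa/2}$ and $J\to\infty$, it suffices to prove that
$$\Delta(\mathcal P(\ell),\mathcal W(\ell))\gtrsim\varepsilon\sqrt J.\tag{A.12}$$

*One block.* Fix $j$. Let $x_k$ be the log-likelihood ratio of a bump against no bump on the $k$-th third. Given $\vartheta_j$, the variables $x_1,x_2,x_3$ are independent. The posterior probabilities are $q_k(x)=\exp(x_k)/\sum_i\exp(x_i)$. Put
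$$p_j=Eq_{\vartheta_j}=E\sum_kq_k^2,$$
with a superscript $P$ or $W$ to indicate the experiment.

On the $k$-th third, let $v=\log(1+a\varepsilon\phi_{jk})$ and
$$s_k=4\int\{\exp(v/2)-1\}^2\ell\asymp a^2,\qquad\nu_k=\int v^3\ell\asymp a^3\varepsilon.$$
Then $s_k=\int v^2\ell+\nu_k/2+O(\varepsilon^2)$. Put $\iota_k=1$ if $k=\vartheta_j$, and $\iota_k=-1$ otherwise. In each experiment, $x_k$ is distributed as a Lévy process at time one. The generators are
$$\mathcal L_k^Pg(x)=\int\{g(x+v)-g(x)\}\exp\{(1+\iota_k)v/2\}\,\ell-g'(x)\int\{\exp(v)-1\}\,\ell$$
and $\mathcal L_k^Wg=s_k(\iota_kg'+g'')/2$. For $g$ with four bounded derivatives, Taylor's formula gives
$$(\mathcal L_k^P-\mathcal L_k^W)g=\frac{\nu_k}{12}(g'+3\iota_kg''+2g''')+O(\varepsilon^2).$$

Let $x^{(t)}$ be the sum of the three-dimensional jump process at time $t$ and the independent Gaussian one at time $1-t$. Then $E|x^{(t)}|\lesssim a$. Take $g=q_{\vartheta_j}$, whose derivatives of every order are bounded. Differentiating $Eg(x^{(t)})$ in $t$ and integrating over $[0,1]$, we obtain, given $\vartheta_j$,
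$$E^Pg-E^Wg=\sum_k\frac{\nu_k}{12}\big\{(\partial_k+3\iota_k\partial_k^2+2\partial_k^3)g(0)+O(a)\big\}+O(\varepsilon^2).$$
For $k=\vartheta_j$, the three derivatives at $0$ are $2/9$, $2/27$ and $-2/27$, and their combination is $8/27$. For $k\ne\vartheta_j$, the derivatives are $-1/2$ times these, and the combination is $2/27$. Both are positive. Fix $a$ small enough. Then, for large $n$ and uniformly in $j$,
$$c\varepsilon\le p_j^P-p_j^W\le K\varepsilon.\tag{A.13}$$

*A decision problem.* An action is a list of probability vectors $\pi_j$ on $\{1,2,3\}$. It receives the quadratic scores
$$g_j=\{1+2\pi_j(\vartheta_j)-|\pi_j|^2\}/2\in[0,1].$$
The gain is
$$\Gamma(g_1,\dots,g_J)=E\,\Phi\Big(J^{-1/2}\sum_j\{\chi_j-(1+p_j^W)/2\}\Big),$$
where the $\chi_j$ are independent Bernoulli variables with means $g_j$. The function $\Gamma$ takes values in $[0,1]$, and it is affine and increasing in each argument.

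The blocks are independent, and each posterior mean score is maximized by taking $\pi_j$ equal to the posterior. The Bayes gain is therefore $\Gamma$ evaluated at $g_j=(1+p_j)/2$.

Consider the segment joining these two points, one for each experiment. Along it, the sum inside $\Phi$ has mean $O(J\varepsilon)=O(\sqrt J)$ and variance at most $J$. By Chebyshev's inequality, every partial derivative of $\Gamma$ is $\gtrsim J^{-1/2}$ there. By (A.13), the two Bayes gains differ by $\gtrsim\varepsilon\sqrt J$. They cannot differ by more than the Le Cam distance, which proves (A.12). □

PROOF OF THEOREM 2.1. For $\beta>1/2$, use Lemma A.6, (A.5) and (A.6). For $\beta=1/2$, use Lemma A.7, where now $\kappa=0$. For $\beta<1/2$, the class $\Theta$ contains the class with exponent $1/2$. □

PROOF OF THEOREM 2.2. The upper bound follows from Lemma A.6 and (A.5). The lower bound is Lemma A.7. □

Theorem 2.3 needs two more lemmas. From now on, $\ell(t)=nC_\lambda(t)$. The symbol $\eta$ denotes a generic bounded nonincreasing function on $[0,\infty)$ that vanishes at infinity and does not depend on $n$, $\lambda$ or $Q$. Since $\ell\ge\exp(-B)nC$, dominated convergence gives
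$$\sup_\lambda\int_{\{C>0\}}\eta(\ell(t))\,dt\to0.\tag{A.14}$$

LEMMA A.8. *There are events $G_t$, determined by $\tau(t)$ and $\ell(t)$, on which $\ell(t)\ge1$ and, at the point $t$,*
$$\ell/2\le\ell-4\ell^{1-\rho}\le\hat\ell\le\ell-\ell^{1-\rho}/2.\tag{A.15}$$
*They satisfy $E[\{1+\hat\ell(t)+\ell(t)\}I(G_t^c)]\le\eta(\ell(t))$. Moreover, part* (c) *of Theorem* 2.3 *holds, and $h(\hat\ell)\to0$ in probability, uniformly in $\lambda$.*

PROOF. For $x>2$, put $u_x=(x/2)^{-1/(1+\gamma)}$. The event $\{\tilde\ell(t)\ge x\}$ equals $\{R(t,u_x)\ge(x/2)^r\}$. The variable $R(t,u_x)$ is binomial with mean $(x/2)^r\ell/x$.

Let $G_t$ be the event $\{|\tilde\ell-\ell|\le\ell^{1-\rho}\}$ if $\ell(t)$ exceeds a large constant, and let it be empty otherwise. Then (A.15) follows from (2.3). Chernoff's bounds at $x=\ell\pm\ell^{1-\rho}$ give
$$P(G_t^c)\lesssim\exp(-c\ell^{\,r-2\rho}).$$
They also give $P(\tilde\ell\ge x)\le\exp\{-(x/2)^r\}$ for $x\ge8(1+\ell)$, so that $E\hat\ell^{\,2}\lesssim(1+\ell)^2$. Since $r>2\rho$, the Cauchy–Schwarz inequality yields the bound by $\eta$.

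If nobody is at risk at $t$, then $\tilde\ell(t)=2$ and $\hat\ell(t)=0$. Together with the above, this proves (c).

A dyadic interval with $\int_IC=0$ has $\hat\ell(I)=0$ almost surely. If $\int_IC>0$, then by (A.14)
$$2\hat\ell(I)\ge\ell(I)-\int_I\ell(t)I(G_t^c)\,dt\to\infty$$
in probability, uniformly in $\lambda$. The argument for (A.6) now shows that $h(\hat\ell)\to0$. □

The function $\tau$ is a step function. Put $\tau^*(t,y)=\max_{t<x\le y}\tau(x)$, with value $0$ if $t=y$. Subject $i$ is a scout exactly when $U_i\le\tau^*(T_i,Y_i)$. Let $\mathcal F$ be the $\sigma$-field generated by the indices, records and marks of the scouts. Part (i) of the next lemma is a stopping set argument, of the kind used for Poisson processes by Zuyev (1999).

LEMMA A.9. (i) *The function $\tau$ is $\mathcal F$-measurable. Given $\mathcal F$, the records of the other subjects are independent, with common law proportional to $(1-\tau^*/2)\,dP_\lambda$.*

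(ii) *Let $N_s$ be the number of scouts at risk at $s$, and put*
$$D_s=n\int I(t<s\le y)\,\tau^*(t,y)\,dP_\lambda.$$
*If $n\ge3$ and $\ell(s)\ge1$, then $EN_s^2+ED_s^2\lesssim\ell(s)^{2r}$.*

PROOF. (i) For a set $\mathcal S$ of indices, let $\tau_{\mathcal S}$ be computed from those subjects alone. The value $\tau(x)$ does not change when we add or delete subjects that are not at risk at $x$, or whose marks exceed $\tau(x)$. Hence the set of scouts equals $\mathcal S$ if and only if
$$U_i\le\tau_{\mathcal S}^*(T_i,Y_i)\ \text{ for }i\in\mathcal S,\qquad U_i>\tau_{\mathcal S}^*(T_i,Y_i)\ \text{ for }i\notin\mathcal S,$$
and in that case $\tau=\tau_{\mathcal S}$. Given the subjects in $\mathcal S$, the second condition constrains each remaining subject separately. Integrating out its mark gives the weight $1-\tau^*/2$.

(ii) Consider a record with $t<s\le y$ and a mark $u\le\tau^*(t,y)$. Then $u\le1$, and there is a point $x\in(t,y]$ at which at most $u^{-\gamma}$ subjects with marks below $u$ are at risk. If $x\ge s$, every subject with $T<s$ and $Y\ge y$ is at risk at $x$. If $x<s$, so is every subject with $T\le t$ and $Y\ge s$. Thus one of the two counts
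$$\#\{i:U_i<u,\ T_i<s,\ Y_i\ge y\},\qquad\#\{i:U_i<u,\ T_i\le t,\ Y_i\ge s\}$$
is at most $u^{-\gamma}$. This remains true when any two given subjects are left out of the counts.

For fixed $(t,y,u)$, the counts over $n-2$ subjects are binomial with means at least $ug/6$, where
$$g=g(t,y)=n\min\{P_\lambda(T<s,Y\ge y),\ P_\lambda(T\le t,Y\ge s)\}.$$
By Chernoff's bound, the probability that one of them is at most $u^{-\gamma}$ does not exceed
$$\pi(t,y,u)=\min\{1,K\exp(-cgu^{1+\gamma})\}.$$

Under the measure $nP_\lambda$, the set $\{t<s\le y\}$ has mass $\ell(s)$, and its subset where $g\le x$ has mass at most $2x$. Since $1/(1+\gamma)=1-r$,
$$\Lambda:=n\int_{\{t<s\le y\}}\int_0^1\sqrt\pi\,du\,dP_\lambda\lesssim n\int_{\{t<s\le y\}}g^{\,r-1}dP_\lambda\lesssim\int_0^{\ell(s)}x^{r-1}dx\lesssim\ell(s)^r.$$

Write $\tau^*=\int_0^1I(u\le\tau^*)\,du$. Minkowski's inequality gives $ED_s^2\le\Lambda^2$.

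Given the records and marks of two subjects at risk at $s$, the probability that both are scouts is at most the geometric mean of their values of $\pi$. Therefore $EN_s^2\le\Lambda+\Lambda^2$. □

PROOF OF THEOREM 2.3. Part (c) was proved in Lemma A.8.

(a) Work conditionally on $\mathcal F$. Use the filtration generated by the entry times of the non-scouts, their exits up to the current time, and the thinning decisions made so far. Their marks are not included.

Put $w=1-\tau^*/2\in[1/2,1]$. By Lemma A.9(i), a non-scout that entered at $t$ and is at risk at $s$ fails at rate
$$\lambda(s)\frac{w(t,s)}{E_\lambda[w(t,Y)\mid T=t,Y\ge s]}=\lambda(s)\{1+\zeta(t,s)\}.$$
Here $\tau$ is held fixed in the expectation. As $w(t,\cdot)$ is nonincreasing,
$$0\le\zeta(t,s)\le E_\lambda[\tau^*(t,Y)\mid T=t,Y\ge s]\le1.$$

Let $R(s)$ be the total number at risk, and let $R'(s)=R(s)-N_s$. Let $\Xi_s$ be the sum of $\zeta(T_i,s)$ over the non-scouts at risk. Given $\mathcal F$, this is a sum of independent variables in $[0,1]$. Its conditional mean is at most $2D_s$, because the law of a non-scout has density at most $2$ with respect to $P_\lambda$. By Lemma A.9(ii),
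$$E\Xi_s^2\le E(4D_s^2+2D_s)\lesssim\ell(s)^{2r}\qquad\text{if }\ell(s)\ge1.\tag{A.16}$$

Keep each failure of a non-scout with probability $1\wedge(\hat\ell/R')$, and call the resulting point process $\Pi$. Its intensity is
$$a=\lambda\,\{1\wedge(\hat\ell/R')\}\,(R'+\Xi_s),$$
with $a=0$ if $R'=0$. We compare it with $b=\lambda\hat\ell$.

Since $\Xi_s\le R'$, we always have $a\le2b$, and so $(a-b)^2/b\lesssim\hat\ell$. We use this bound on $G_s^c$. On $G_s$, (A.15) gives
$$\frac{(a-b)^2}b\lesssim\frac{(\hat\ell-R)_+^2+N_s^2+\Xi_s^2}\ell\le\ell\,I(R<\ell-\ell^{1-\rho}/2)+\frac{N_s^2+\Xi_s^2}\ell.$$
For $\ell\ge1$, Chernoff's bound, Lemma A.9(ii) and (A.16) show that the right side has mean
$$\lesssim\ell\exp(-\ell^{1-2\rho}/8)+\ell^{2r-1}.$$
As $r<1/2$, we conclude with Lemma A.8 that $E[(a-b)^2/b]\le\eta(\ell(s))$ when $C(s)>0$. When $C(s)=0$, both intensities vanish almost surely.

By (A.1) and (A.14), the expected divergence of the conditional law of $\Pi$ from the Poisson law with intensity $\hat\ell\lambda$ tends to zero, uniformly in $\lambda$.

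Finally, apply to $\Pi$ the kernel from $\mathcal P(\hat\ell)$ to $\mathcal W(\hat\ell)$ constructed in Lemma A.6. This kernel depends measurably on the step function $\hat\ell$, because it is explicit and the net in Lemma A.5 depends only on the cells. Its squared error is $\lesssim h(\hat\ell)^{2\beta-1}$, which tends to zero in mean by Lemma A.8. None of these operations uses $Q$ or $\lambda$. Their composition, with output $(\hat\ell,Z)$, is $\mathcal K_n$.

(b) Condition on $\hat\ell$. By Lemma A.8 and (A.6), we may assume that $0<h(\hat\ell)\le h_0$ and $0<h(nC)\le h_0$. Lemma A.6 takes $\mathcal W(\hat\ell)$ to $\mathcal P(\hat\ell)$ with an error that tends to zero in mean.

Split the Poisson process into independent parts $\mathcal A_i=\mathcal P(k_i\hat\ell/n)$, where $k_1=\lfloor n/2\rfloor$ and $k_2=n-k_1$. By Lemma A.1, $\mathcal A_i$ and $\mathcal B_i=\mathcal E_{k_i}$ can be exchanged at cost
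$$\int_{\{C>0\}}e^2\big\{1+(\hat\ell^{\,1/2}-\ell^{1/2})^2\big\}.$$
By (A.15), this cost is
$$\lesssim\int_{\{C>0\}}(1+\hat\ell+\ell)I(G_t^c)\,dt+\int e^2\,(\hat\ell\wedge nC)^{1-2\rho}.\tag{A.17}$$
The first term does not involve $\lambda_0$. Its mean tends to zero by Lemma A.8 and (A.14).

Now apply (A.11) with the estimators of Lemma A.5. The estimator in $\mathcal A_2$ uses the cells of $\hat\ell$, and the one in $\mathcal B_1$ uses the cells of $nC$. Let $\ell'$ denote whichever of these two exposures is in use. Its average on a cell is at most $h_j^{-2\beta-1}$. By Jensen's inequality, the second term of (A.17) is at most
$$\int e^2(\ell')^{1-2\rho}\le\sum_j\xi_j^2h_j^{2\rho(2\beta+1)}\le h(\ell')^{2\rho(2\beta+1)-1}\sum_jh_j\xi_j^2.$$
The last sum has bounded conditional mean, and the exponent of $h(\ell')$ is positive by (2.2). Averaging over $\hat\ell$, we find that the total error tends to zero, uniformly in $\lambda$. Hence $\operatorname{def}(\mathcal M_n,\mathcal E_n)\to0$. The equivalences follow from (a) and Theorem 2.1.

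The mechanism entered these limits only through (A.14) and through the divergence of $n\int_IC$ for fixed dyadic intervals $I$. Both are uniform over the families described in the last sentence of the theorem. □

PROOF OF COROLLARY 2.1. By Lemmas A.2 and A.4 and (A.7), the squared distance is $\lesssim\sup_\lambda\sum\xi_j^6h_j^{2\beta}$, summed over the cells of $nC$. Every cell has length at least $h_*=n^{-1/(2\beta+1)}/2$. Thus there are at most $1/h_*$ cells, and $\xi_j\lesssim1+(h_*/h_j)^\beta\log n$. The sum is therefore $\lesssim S(nC)+h_*^{2\beta-1}\log^6n$, which tends to zero by (A.5) and (A.6). □
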